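# α-Divergences Generate All Regular Monotone Divergences That Are Bregman Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amari proved that the α-divergences are the only decomposable divergences of positive measures that are both information monotone and Bregman. We determine the intersection of the two classes when decomposability is dropped, distributions are replaced by density matrices, and the Bregman potential may live in any normed space. We work on states of bounded condition number, with all constants independent of the dimension. A divergence is called regular if it is uniformly continuous there, and flat if it is induced there by a bounded, uniformly convex potential with bounded coordinates. We prove that a regular monotone divergence is flat if and only if it is a function of the α-divergences. This is also equivalent to its clustering cost being uniformly estimable from a number of samples independent of the dimension. If the ambient norm is uniformly convex and the divergence depends on finitely many f-divergences, the dependence must be analytic in the interior of their joint range. For an increasing function of one smooth f-divergence with f″ > 0, we find the exact condition for a uniformly convex norm to be possible.**

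***Index Terms*—Bregman divergence, density matrix, f-divergence, information geometry, information monotonicity, uniform convexity.**

## I. Introduction

Two properties make a divergence useful in inference and clustering. Information monotonicity says that processing cannot make two signals easier to distinguish. The Bregman form supplies flat coordinates, in which the center of a cluster is an average. Amari [1] showed that, among decomposable divergences of positive measures, only the α-divergences have both.

The last two sections of [1] point to a larger problem. One of them obtains divergences by embedding a manifold in a flat manifold of higher dimension. The other drops decomposability and conjectures that every monotone divergence is a function of an f-divergence. This paper shows that the two questions are closely tied.

Our main result, Theorem 1, concerns regular monotone divergences of density matrices. Such a divergence has a flat embedding, with constants independent of the dimension, exactly when it is a function of the α-divergences. Otherwise every finite binary pattern occurs in a table of its values. Theorems 2 and 3 show that a uniformly convex ambient norm forces analyticity, even for probability distributions.

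For distributions, a monotone divergence depends only on the law of the likelihood ratio [2]. For matrices, the corresponding law was introduced by Petz [3] and used by Nussbaum and Szkoła [4]. Many monotone matrix divergences do not depend on this law alone, and one classical divergence usually has many monotone extensions [5]. By Theorem 1, at most one regular monotone extension is flat.

Earlier uniqueness theorems for Bregman divergences and flat connections [1], [6]–[9] place the flat structure on the state space itself. Embeddings in Hilbert space have been studied for symmetric decomposable divergences [10], [11] and for quantum Jensen divergences [12], [13]. We know of no earlier characterization that allows an arbitrary ambient space.

We assume neither symmetry nor additivity, and the divergence may be unbounded. We do assume regularity, which excludes, for example, the max-relative entropy.

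Several tools are borrowed. The tree argument in Section IV goes back to James [14], and the link between binary patterns and sample size is standard [15]. Lemma 3 is related to the hidden-matching constructions used for functions of singular values [16]. Section V rests on Pisier's theorem on holomorphic semigroups [17].

## II. Monotone Divergence

### A. Monotonicity and Regularity

A *state* is a positive definite matrix of trace one. Let $\mathcal S_{d,L}$ be the set of $d\times d$ states $\rho$ for which the spectrum of $d\rho$ lies in $[1/L,L]$. It is compact and convex.

A *divergence* assigns a number $D[\rho:\sigma]\ge0$ to any two states of equal size, and vanishes only when $\rho=\sigma$.

- It is *monotone* if $D[\Lambda\rho:\Lambda\sigma]\le D[\rho:\sigma]$ for every completely positive trace-preserving map $\Lambda$ that sends $\rho,\sigma$ to states.
- It is *regular* if, for each $L$, it is uniformly continuous on $\mathcal S_{d,L}^2$ in the trace norm, with a modulus independent of $d$.

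From now on, $D$ is a regular monotone divergence. In the *classical case*, only diagonal matrices and Markov maps are allowed. The word "uniformly" always includes independence of $d$, with $L$ fixed.

By regularity, $D$ is uniformly bounded on $\mathcal S_{d,L}^2$. It is also uniformly bounded away from zero when $\|\rho-\sigma\|_1\ge\epsilon$. To see this, measure the support projection of $(\rho-\sigma)_+$. The resulting binary distributions differ by at least $\epsilon/2$ in each entry, and all entries are at least $\epsilon/(2L^2)$. Such pairs form a compact set on which $D>0$.

### B. f-Divergence and α-Divergence

Write $\rho=\sum p_aP_a$ and $\sigma=\sum q_bQ_b$ with rank-one spectral projections. Their *ratio law* is

$$\nu_{\rho,\sigma}=\sum_{a,b}p_a\operatorname{Tr}(P_aQ_b)\,\delta_{q_b/p_a}.\tag{1}$$

By a *law* we mean a probability measure of mean one with compact support in $(0,\infty)$. The laws supported in $[1/K,K]$ form a weakly compact set $\mathcal N_K$. Pairs in $\mathcal S_{d,L}$ have ratio laws in $\mathcal N_{L^2}$. Every finitely supported law comes from a diagonal pair.

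For $f(1)=0$, put

$$D_f[\rho:\sigma]=\int f\,d\nu_{\rho,\sigma}.\tag{2}$$

This is monotone for convex $f$ in the classical case, and for operator convex $f$ in general [3]. The choice $f=-\log$ gives the Umegaki relative entropy. For $|\alpha|<1$, the α-divergence is

$$D_\alpha[\rho:\sigma]=\frac4{1-\alpha^2}\Big(1-\operatorname{Tr}\rho^{\frac{1-\alpha}2}\sigma^{\frac{1+\alpha}2}\Big).\tag{3}$$

Since $\operatorname{Tr}\rho^{1-s}\sigma^s=\int u^s d\nu_{\rho,\sigma}$, uniqueness of the Mellin transform shows that the α-divergences determine the ratio law.

*Lemma 1:* There is a function $\Phi$ of laws, continuous on each $\mathcal N_K$, such that $D[p:q]=\Phi(\nu_{p,q})$ for all diagonal pairs.

*Proof:* Merging letters with equal ratios is reversible on the pair, so it preserves $D$. This defines $\Phi$ on finitely supported laws.

Two laws in $\mathcal N_K$ with rational weights can be written as $\nu_{p,q}$ and $\nu_{p,q'}$, with $p$ uniform and $q,q'\in\mathcal S_{d,K}$ in increasing order. Then $\|q-q'\|_1$ is their Wasserstein distance. Thus $\Phi$ is uniformly continuous on these laws. They are dense in $\mathcal N_K$, as one sees by averaging over quantile intervals of equal mass.

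The continuous extensions for different $K$ are consistent. They agree with $\Phi$ at irrational weights, because $D$ is continuous in each fixed dimension. ∎

We will use the factorization

$$\operatorname{Tr}\rho^{1-s}\sigma^s=\big\langle(d\rho)^{1-s},(d\sigma)^s\big\rangle,\qquad \langle X,Y\rangle=d^{-1}\operatorname{Tr}XY.$$

Both factors are uniformly bounded on $\mathcal S_{d,L}$. They are uniformly continuous, because Lipschitz functions remain Lipschitz in the Hilbert–Schmidt norm and $d^{-1}\operatorname{Tr}(d\rho-d\rho')^2\le L\|\rho-\rho'\|_1$. By direct sums and tensor products, every polynomial $Q$ in finitely many α-divergences has the form

$$Q(\rho,\sigma)=\langle x(\rho),y(\sigma)\rangle,\tag{4}$$

where $x,y$ are uniformly bounded, uniformly continuous maps into a Hilbert space. By the Stone–Weierstrass theorem, these polynomials are dense in $C(\mathcal N_K)$. In particular, $D_f$ is regular for continuous $f$.

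## III. Bregman Divergence

### A. Flat Embeddings

We call $D$ *flat* if, for each $L$, there are a constant $M$ and a nondecreasing function $\omega$, positive on $(0,\infty)$, with the following property. For every $d$ there are a normed space $\mathcal B$, a convex function $U$ on $\mathcal B$, and a map $\xi:\mathcal S_{d,L}\to\mathcal B$ such that

$$D[\rho:\sigma]=U(\xi(\rho))-U(\xi(\sigma))-\langle\eta(\sigma),\xi(\rho)-\xi(\sigma)\rangle.\tag{5}$$

Here $\eta(\sigma)$ is the Gateaux derivative of $U$ at $\xi(\sigma)$, and $\|\xi\|,\|\eta\|\le M$. On the convex hull $\Omega$ of the image of $\xi$, we require $|U|\le M$ and

$$U\Big(\frac{x+y}2\Big)\le\frac{U(x)+U(y)}2-\omega(\|x-y\|).\tag{6}$$

We call $D$ *strongly flat* if, in addition, the norms of the spaces $\mathcal B$ are uniformly convex, with a modulus independent of $d$.

For example, the relative entropy has $\xi(\rho)=d\rho$ and $U(X)=d^{-1}\operatorname{Tr}X\log X$, with the normalized Hilbert–Schmidt norm. The scalar function is continued convexly outside a neighborhood of $[1/L,L]$.

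### B. Construction of a Potential

*Lemma 2:* Fix $L$. Suppose that $D[\rho:\sigma]=-\langle\eta(\sigma),\xi(\rho)\rangle$ on each $\mathcal S_{d,L}^2$, where $\xi,\eta$ are uniformly bounded maps into $\mathcal B,\mathcal B^*$ and $\eta$ is weak* continuous. Let $|\cdot|\le\|\cdot\|$ be a seminorm satisfying, for a fixed $r\ge2$,

$$\Big|\frac{x+y}2\Big|^r+\Big|\frac{x-y}2\Big|^r\le\frac{|x|^r+|y|^r}2.\tag{7}$$

Assume that $\xi$ is uniformly continuous for $|\cdot|$, and that on $\Omega$, $|x-y|\to0$ implies $\|x-y\|\to0$ uniformly. Then there is a potential $U$ with all the properties in Section III-A.

*Proof:* Let $m(t)$ be the infimum of $\min(1,D[\rho:\sigma]/2)$ over all $d$ and all pairs with $|\xi(\rho)-\xi(\sigma)|^r\ge t$, and put $m(t)=1$ if there are none. By Section II-A, $m(t)>0$ for $t>0$.

Let $T\ge1$ bound $|\xi(\rho)-\xi(\sigma)|^r$, and put $\kappa(t)=T^{-1}\int_0^tm$. Then $\kappa$ is convex, $0<\kappa(t)\le t$ for $t>0$, and $\kappa(|\xi(\rho)-\xi(\sigma)|^r)\le D[\rho:\sigma]/2$. Define

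$$U(x)=\max_{\sigma\in\mathcal S_{d,L}}\big\{\langle\eta(\sigma),x\rangle+\kappa(|x-\xi(\sigma)|^r)\big\}.\tag{8}$$

This function is convex and uniformly bounded on $\Omega$. At $x=\xi(\rho)$, the maximum is zero and is attained only at $\sigma=\rho$. The rule for differentiating a maximum of convex functions over a compact set gives the derivative $\eta(\rho)$ there. This proves (5).

Since $\kappa$ is convex and superadditive, (7) shows that each function in braces has a midpoint gap of at least $\kappa(2^{-r}|x-y|^r)$. Their maximum has the same property. The last hypothesis now gives (6). ∎

## IV. Flat Divergences Are Functions of α-Divergences

Call $D$ *universal* if there are $L$ and $c_0\ne c_1$ such that every finite binary matrix $(e_{ij})$ is realized as

$$D[\rho_i:\sigma_j]=c_{e_{ij}}$$

by states in some $\mathcal S_{d,L}$.

*Theorem 1:* For a regular monotone divergence $D$, the following are equivalent.

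1. $D$ is flat.
2. $D[\rho:\sigma]$ depends only on the numbers $D_\alpha[\rho:\sigma]$, $|\alpha|<1$.
3. For each $L$, $D$ is a uniform limit on $\bigcup_d\mathcal S_{d,L}^2$ of polynomials in α-divergences.
4. For each $L$, independent samples $\rho_i$ from a distribution on $\mathcal S_{d,L}$ satisfy
$$\mathbb E\sup_{\sigma\in\mathcal S_{d,L}}\Big|\frac1N\sum_{i=1}^ND[\rho_i:\sigma]-\mathbb ED[\rho_1:\sigma]\Big|\to0\quad(N\to\infty),\tag{9}$$
uniformly in $d$ and in the distribution.
5. $D$ is not universal.

In the classical case, all five always hold.

The main step is 5) ⇒ 2), which we prove in two lemmas.

### A. Exchange of Blocks

For a pair $E=(A,B)$ of positive definite matrices of equal size, put $D(E)=D[A/\operatorname{Tr}A:B/\operatorname{Tr}B]$. Direct sums of pairs are taken componentwise, and $nE$ denotes the sum of $n$ copies of $E$. Monotonicity makes $D(E)$ unitarily invariant and gives $D(nE)=D(E)$.

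Write $E\sim E'$ if $D(E\oplus R)=D(E'\oplus R)$ for every pair $R$, including the empty one. This equivalence relation is compatible with direct sums.

*Lemma 3:* Suppose that $D$ is not universal. Let $A_1^0,A_1^1$ act on $H_1$, let $A_2^0,A_2^1$ act on $H_2$, and let $B$ act on $H_1\oplus H_2$, all positive definite. Then

$$(A_1^0\oplus A_2^0,B)\oplus(A_1^1\oplus A_2^1,B)\ \sim\ (A_1^0\oplus A_2^1,B)\oplus(A_1^1\oplus A_2^0,B).\tag{10}$$

The same holds with the two arguments interchanged.

*Proof:* Call the two sides $E_0$ and $E_1$. Let $(e_{ij})$ be a binary matrix with $m$ rows. On $\ell^2(\mathbb F_2^m)\otimes(H_1\oplus H_2)$, put

$$\hat A_i=\bigoplus_{x\in\mathbb F_2^m}(A_1^{x_i}\oplus A_2^{x_i}),\qquad \hat B_j=G_j(I\otimes B)G_j.$$

Here $G_j$ is the identity on $\ell^2(\mathbb F_2^m)\otimes H_1$, and on $\ell^2(\mathbb F_2^m)\otimes H_2$ it translates $x$ by the $j$th column of $(e_{ij})$. It is unitary and $G_j^2=I$.

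Conjugation by $G_j$ turns $\hat B_j$ into $I\otimes B$, and turns $\hat A_i$ into

$$\bigoplus_x\big(A_1^{x_i}\oplus A_2^{x_i+e_{ij}}\big).$$

Hence $(\hat A_i,\hat B_j)$ is unitarily equivalent to $2^{m-1}E_{e_{ij}}$.

Append $2^{m-1}$ copies of $R$ and normalize. We obtain states with $D[\rho_i:\sigma_j]=D(E_{e_{ij}}\oplus R)$, whose condition numbers do not depend on the binary matrix. As $D$ is not universal, $D(E_0\oplus R)=D(E_1\oplus R)$.

For the other argument, apply the construction to the transposed binary matrix. ∎

### B. Reduction to the Ratio Law

*Lemma 4:* If $D$ is not universal, then $D[\rho:\sigma]=\Phi(\nu_{\rho,\sigma})$ for all states.

*Proof:* The classes of pairs under $\sim$ form a commutative monoid. Let $\langle E\rangle$ be the image of $E$ in its group of formal differences. Thus $\langle E\rangle=\langle E'\rangle$ means that $E\oplus R\sim E'\oplus R$ for some $R$.

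We first show that this implies $D(E)=D(E')$. By induction, $nE\oplus R\sim nE'\oplus R$. Let $E$ and $R$ have sizes $e$ and $l$. The pairs $e(nE\oplus R)$ and $(ne+l)E$ have equal size and differ only in a block of size $el$. After normalization they are $O(1/n)$ apart in trace norm, with bounded condition numbers. By regularity, $D(nE\oplus R)\to D(E)$. The same holds for $E'$, which proves the claim.

Now put

$$\{A,B\}=\langle A,B\rangle-\langle A,I\rangle-\langle I,B\rangle+\langle I,I\rangle.$$

Taking identity matrices for $A_1^1,A_2^1$ in (10) gives

$$\{A_1\oplus A_2,B\}=\{A_1\oplus I,B\}+\{I\oplus A_2,B\},$$

and likewise in the second argument. For any rank-one spectral decompositions $A=\sum p_aP_a$ and $B=\sum q_bQ_b$, repeated use of these identities yields

$$\{A,B\}=\sum_{a,b}g_{p_a,q_b}(t_{ab}),\qquad t_{ab}=\operatorname{Tr}P_aQ_b,\tag{11}$$

where

$$g_{p,q}(t)=\{I+(p-1)P,\ I+(q-1)Q\}$$

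for rank-one projections with $\operatorname{Tr}PQ=t$. This is well defined: $t$ determines $(P,Q)$ up to a unitary, and an additional dimension adds the same class to all four terms.

Direct evaluation on diagonal matrices gives

$$g_{p,q}(0)=0,\qquad g_{p,q}(1)=\langle p,q\rangle-\langle p,1\rangle-\langle1,q\rangle+\langle1,1\rangle.\tag{12}$$

Next, let $P$ project onto $(\sqrt t,\sqrt{t'},\sqrt{1-t-t'})$, and take $A=I+(p-1)P$ and $B=\operatorname{diag}(q,q,1)$. The eigenspace of $B$ spanned by the first two coordinates has one basis with overlaps $(t,t')$ and another with overlaps $(t+t',0)$. Applying (11) to both gives

$$g_{p,q}(t+t')=g_{p,q}(t)+g_{p,q}(t').$$

Consequently $Ng_{p,q}(t)=(Nt)g_{p,q}(1)$ whenever $N\ge1$ and $Nt$ are integers.

Take $(A,B)=(\rho,\sigma)$, and suppose that all $Nt_{ab}$ are integers. The matrix $(t_{ab})$ is doubly stochastic, so the terms containing an identity cancel between (11) and (12). We obtain

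$$N\langle\rho,\sigma\rangle=\sum_{a,b}(Nt_{ab})\langle p_a,q_b\rangle.$$

The right side is the class of a diagonal pair whose normalization has ratio law $\nu_{\rho,\sigma}$. The claim above and Lemma 1 give the assertion for such pairs.

Unitaries with entries in $\mathbb Q(i)$ are dense, by the Cayley transform. Hence pairs with rational $t_{ab}$ are dense, and continuity finishes the proof. ∎

### C. Proof of Theorem 1

5) ⇒ 2) is Lemma 4.

2) ⇒ 3). Every pair shares its ratio law with a diagonal pair, so $D=\Phi(\nu)$. Apply the Stone–Weierstrass theorem on $\mathcal N_{L^2}$.

3) ⇒ 1). Choose polynomials $\langle x_j(\rho),y_j(\sigma)\rangle$ as in (4), within $1/j$ of $D$. For sufficiently small weights $w_j>0$, the map $x=\bigoplus_jw_jx_j$ into a Hilbert space $\mathcal H$ is uniformly bounded and uniformly continuous. Put

$$\mathcal B=C(\mathcal S_{d,L})\oplus\mathcal H,\qquad \xi(\rho)=(D[\rho:\cdot\,],x(\rho)),$$

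with the sum norm. Set $\langle\eta(\sigma),(h,v)\rangle=-h(\sigma)$ and $|(h,v)|=\|v\|$.

A difference of two points of $\Omega$ has the form $(h,v)=\sum t_i\xi(\rho_i)$ with $\sum|t_i|\le2$. Therefore, for every $j$,

$$\|h\|_\infty\le2/j+w_j^{-1}\|v\|\sup\|y_j\|.$$

Lemma 2 now applies with $r=2$.

1) ⇒ 5). Suppose that $D$ is universal. Take $2^J$ states $\rho_i$ on which all binary columns are realized. For a dyadic interval $I$ of indices, let $x_I$ be the average of $\xi(\rho_i)$ over $I$.

Given the two halves $I_0,I_1$ of $I$, choose $\sigma$ giving the value $c_0$ on $I_0$ and $c_1$ on $I_1$. Choose $\sigma'$ giving the opposite values. By (5),

$$\langle\eta(\sigma')-\eta(\sigma),x_{I_0}-x_{I_1}\rangle=2(c_0-c_1),$$

so $\|x_{I_0}-x_{I_1}\|\ge|c_0-c_1|/M$. Applying (6) at each of the $J$ levels gives $J\,\omega(|c_0-c_1|/M)\le2M$. This fails for large $J$.

3) ⇒ 4). If (4) is within $\epsilon$ of $D$, the variance bound for a mean in Hilbert space shows that (9) is at most $2\epsilon+N^{-1/2}\sup\|x\|\sup\|y\|$.

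4) ⇒ 5). If $D$ is universal, sample uniformly from $2N$ states on which all columns are realized. The column equal to $c_0$ on the sample and $c_1$ elsewhere has deviation at least $|c_0-c_1|/2$.

In the classical case, 2) holds by Lemma 1, and the implications starting from 2) are unchanged. ∎

*Corollary 1:* A regular monotone flat divergence of density matrices is determined by its values on probability distributions. In particular, the Umegaki relative entropy is the only one that extends the Kullback–Leibler divergence.

Call $D$ *decomposable* if, for $0<w<1$,

$$D[w\rho\oplus(1-w)\rho':w\sigma\oplus(1-w)\sigma']=wD[\rho:\sigma]+(1-w)D[\rho':\sigma'].$$

*Corollary 2:* A regular monotone divergence has Petz's form (2) if and only if it is decomposable and flat.

*Proof:* Formula (2) is decomposable and satisfies 2). Conversely, decomposability makes $\Phi$ affine on finitely supported laws. Extend it linearly to all finitely supported measures, let $f(u)$ be its value at $\delta_u$, and apply Lemma 4. ∎

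*Corollary 3:* The trace distance and the Bures distance are universal. No strictly increasing continuous function of either, vanishing at zero, is flat.

*Proof:* With Pauli matrices $X,Z$, compare $\big((I+cZ)/2,(I+cX)/2\big)$ with the diagonal pair $\big((I+cZ\otimes I)/4,(I+cI\otimes Z)/4\big)$. They have the same ratio law. As $c\to1$, both the trace distance and the root fidelity tend to $1/\sqrt2$ for the first pair and to $1/2$ for the second. Thus 2) fails. ∎

## V. Divergence and Banach Geometry

In the classical case, flatness imposes no restriction on a regular monotone divergence. Strong flatness does. The following results hold both in the classical case and for matrices.

*Theorem 2:* Let $D$ be a regular monotone divergence.

1. Suppose that $D$ is strongly flat. For any finitely supported laws $\nu_1,\dots,\nu_m$, there is a finitely supported law $\nu_0$ such that
$$w\mapsto\Phi\Big(\epsilon\nu_0+(1-\epsilon)\sum_jw_j\nu_j\Big)$$
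is real analytic on the simplex of weights, for every $0<\epsilon<1$.
2. If $D=F(D_{f_1},\dots,D_{f_m})$ is strongly flat, then $F$ is real analytic in the interior of the joint range of the $D_{f_j}$.
3. If $D=F(D_{f_1},\dots,D_{f_m})$, the $f_j$ are smooth, and $F$ is real analytic near the closure of the joint range, then $D$ is strongly flat.

For divergences of the form proposed in Amari's conjecture, with smooth $f$ and $f''>0$, the boundary behavior can also be settled.

*Theorem 3:* Let $f$ be smooth, with $f(1)=0$ and $f''>0$, and suppose that $D_f$ is monotone. Let $[0,T)$ be its range, and let $k$ be continuous and strictly increasing there, with $k(0)=0$. Then $k(D_f)$ is strongly flat if and only if

1. $k$ is real analytic on $(0,T)$; and
2. $k$ extends to a bounded holomorphic function on some sector $\{0<|z|<r_0,\ |\arg z|<\beta\}$.

Theorem 3 is a Bregman counterpart of Schoenberg's description of the functions that preserve squared Hilbert distances [18]. We prove the necessary conditions here and the sufficient ones in the Appendix.

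On functions of $n$ random signs, let $T_s$ multiply each Walsh coefficient of degree $j$ by $s^j$. We use the following consequence of [17].

*Pisier's Theorem:* For a uniformly convex Banach space $\mathcal B$, there are $C,r_1,\beta_1>0$ such that, for all $n$, $\|T_s\|\le C$ on the complexification of $L^2(\{\pm1\}^n;\mathcal B)$ whenever $|s|\le r_1$, or $s=e^{-t}$ with $|\arg t|\le\beta_1$.

For our spaces, the constants are independent of $d$, because the $\ell^2$-sum of their completions is uniformly convex [19].

*Proof of Theorem 2, Parts 1) and 2):* For a table $\tau=(a_+,a_-,b_+,b_-)$ of positive numbers, put

$$n_\tau=\sum_{x,y=\pm1}a_x\delta_{b_y/a_x},\qquad m_\tau=\sum_{x,y=\pm1}xy\,a_x\delta_{b_y/a_x}.$$

The $m_\tau$ span all finitely supported signed measures that annihilate $1$ and $u$. Indeed, suppose that a function $f$ with $f(1)=0$ is annihilated by every $m_\tau$. The table $(a,1,ab,a)$ gives $f(ab)=af(b)+f(a)$. Interchanging $a$ and $b$ gives $(a-1)f(b)=(b-1)f(a)$, so $f$ is affine. The assertion follows by linear duality.

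Choose tables $\tau_1,\dots,\tau_J$ such that the span of the $m_{\tau_l}$ contains every $\nu_j-\nu_1$. Put

$$\nu_0=c\Big(\sum_ln_{\tau_l}+a\delta_{b/a}\Big),$$

with $a,b,c>0$ chosen to make this a law. Fix $\epsilon$ and $w$, and let $\nu^*=\epsilon\nu_0+(1-\epsilon)\sum w_j\nu_j$. It suffices to prove that

$$\varphi(s)=\Phi\Big(\nu^*+\epsilon c\sum_ls_lm_{\tau_l}\Big)$$

is analytic near $s=0$.

For $x,y\in\{\pm1\}^{J\times n}$, form two positive vectors. Their entries at $(l,i)$ are $(4\epsilon c/n)a^l_{x_{li}}$ and $(4\epsilon c/n)b^l_{y_{li}}$, where $a^l,b^l$ come from $\tau_l$. For each atom $v\delta_u$ of the positive measure $\nu^*-\epsilon c\sum_ln_{\tau_l}$, append $n$ entries $v/n$ to the first vector and $n$ entries $uv/n$ to the second. Normalize to obtain distributions $p(x)$ and $q(y)$. They lie in $\mathcal S_{d,L}$ with $L$ independent of $n$.

Let the pairs $(x_{li},y_{li})$ be independent, with uniform marginals and correlation $s_l$. By the law of large numbers and Lemma 1,

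$$\varphi_n(s):=\mathbb ED[p(x):q(y)]\to\varphi(s).$$

By (5),

$$\varphi_n(s)=C_n-\mathbb E_y\big\langle\eta(q(y)),\,(T_{s_1}\otimes\cdots\otimes T_{s_J})(\xi\circ p)(y)\big\rangle,\tag{13}$$

where $C_n$ is bounded and independent of $s$. Apply Pisier's theorem to one group of signs at a time. The polynomials $\varphi_n$ are then uniformly bounded on the polydisc $|s_l|\le r_1$. By Montel's theorem, $\varphi$ is analytic near zero. This proves 1).

For 2), surround an interior point of the joint range by a nondegenerate simplex with vertices in that range. Apply 1) to laws representing the vertices, with $\epsilon$ small. ∎

*Proof of Necessity in Theorem 3:* Condition 1) follows from Theorem 2. For 2), repeat the construction using only the table $a_\pm=b_\pm=1\pm\frac12$, with no appended entries. The limiting value of $D_f$ is $c_f(1-s)$, where $c_f>0$.

By (13) and Pisier's theorem, $k(c_f(1-e^{-t}))$ is a pointwise limit, for $t>0$, of uniformly bounded holomorphic functions on a sector. It therefore has a bounded holomorphic extension there. The map $t\mapsto c_f(1-e^{-t})$ is conformal at zero, which gives 2). ∎

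For example, under the hypotheses of Theorem 3, every positive power of $D_f$ is strongly flat. In contrast, $\max(D_\alpha,D_{-\alpha})$ with $0<|\alpha|<1$ is flat but not strongly flat, by Theorem 2.

## VI. Concluding Remarks

Among regular monotone divergences, the α-divergences generate exactly those that have flat embeddings uniformly in the dimension. All others are universal. A uniformly convex ambient norm forces the further analytic structure of Theorem 2.

Amari's conjecture cannot hold with a single f-divergence, even in the strongly flat class. Take $D=D_\alpha+D_{\alpha'}^2$ with distinct $\alpha,\alpha'\in(-1,1)$. If $D$ were a function of $D_f$, it would be constant on every segment of laws on which $D_f$ is constant. Both $D_{\alpha'}$ and $D_\alpha$ would then be constant on those segments, and hence proportional to each other, which is false. When the whole α-family is allowed, Theorem 1 shows that the matrix version of the conjecture holds for a regular divergence precisely when it is flat.

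We have not determined which functions of α-divergences are monotone for matrices. Nor have we found an exact criterion for strong flatness beyond Theorem 3. The Appendix proves one direction of the following statement.

*Conjecture:* A regular monotone divergence is strongly flat if and only if it is tame for every $L$, in the sense of (14).

## Appendix
## Proof of the Sufficient Conditions for Strong Flatness

Fix $L$. All constants below are independent of $d$.

For a kernel $Q$ on $\mathcal S_{d,L}^2$, let $\gamma(Q)$ be the infimum of $\sup\|x\|\sup\|y\|$ over representations $Q=\langle x(\rho),y(\sigma)\rangle$ by continuous maps into a complex Hilbert space. Direct sums and tensor products show that $\gamma$ is a complete submultiplicative norm on the kernels for which it is finite.

For a complex measure $\lambda$ on $\mathcal S_{d,L}^2$, put $\|\lambda\|_*=\sup_{\gamma(Q)\le1}|\lambda(Q)|$. Call a continuous kernel $Q$ *tame* if there are $C,\theta>0$ such that

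$$|\lambda(Q)|\le C\|\lambda\|_*^\theta\quad\text{whenever }\|\lambda\|_1\le1.\tag{14}$$

Sums of tame kernels are tame.

We use the two-constants theorem in the following form. Suppose that $G$ is holomorphic and bounded by one on a domain in $\mathbb C^m$, and that $|G|\le\delta$ on a nondegenerate real cube in the domain. Then $|G(z)|\le\delta^\theta$, where $\theta>0$ depends only on the domain, the cube, and $z$. This follows by applying the one-variable theorem successively.

### A. Tame Divergences Are Strongly Flat

By (14), there is $a\ge0$ such that, for all $\lambda$ and $0<\epsilon\le1$,

$$|\lambda(D)|\le\epsilon\|\lambda\|_1+C\epsilon^{-a}\|\lambda\|_*.$$

The Hahn–Banach theorem gives kernels $Q_j=\langle x_j,y_j\rangle$ within $2^{-j}$ of $D$, with $\|y_j\|\le1$ and $\|x_j\|\le C2^{aj}$.

Put $y=\bigoplus_{j\ge1}2^{-j}y_j$. Let $\mathcal H$ be the Hilbert space of functions $\langle v,y(\cdot)\rangle$, with the quotient norm. It embeds contractively in $\mathcal C=C(\mathcal S_{d,L})$, and $\|Q_j(\rho,\cdot)\|_{\mathcal H}\le C2^{(a+1)j}$.

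Let $\mathcal B=[\mathcal H,\mathcal C]_\vartheta$ be the complex interpolation space [20]. For $h\in\mathcal H$,

$$\|h\|_\infty\le\|h\|_{\mathcal B}\le\|h\|_{\mathcal H}^{1-\vartheta}\|h\|_\infty^\vartheta.\tag{15}$$

The map $(x,y)\mapsto((x+y)/2,(x-y)/2)$ has norm at most $2^{-1/2}$ on $\mathcal H\oplus_2\mathcal H$ and at most one on $\mathcal C\oplus_\infty\mathcal C$. Interpolation, as in [21], gives (7) for the norm of $\mathcal B$, with $r=2/(1-\vartheta)$. Thus this norm is uniformly convex.

Choose $\vartheta<1$ with $c=\vartheta-(a+1)(1-\vartheta)>0$. Applying (15) to successive differences shows that $Q_j(\rho,\cdot)$ converges in $\mathcal B$ to $\xi(\rho)=D[\rho:\cdot\,]$, with error $O(2^{-cj})$. In particular, $\xi$ is uniformly bounded.

If $\|\xi(\rho)-\xi(\rho')\|_\infty\le2^{-j}$, then (15), applied to $Q_j(\rho,\cdot)-Q_j(\rho',\cdot)$, gives $\|\xi(\rho)-\xi(\rho')\|_{\mathcal B}=O(2^{-cj})$. So $\xi$ is uniformly continuous. Lemma 2 applies with $|\cdot|=\|\cdot\|_{\mathcal B}$ and $\langle\eta(\sigma),h\rangle=-\operatorname{Re}h(\sigma)$.

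### B. Proof of Theorem 2, Part 3)

Put $H_t=\operatorname{Tr}\rho^{1/2-it}\sigma^{1/2+it}$. This is an inner product of unit vectors, so $\gamma(H_t)\le1$.

Let $f$ be smooth with $f(1)=0$. Extend $-e^{-x/2}f(e^x)$ from $|x|\le2\log L$ to a smooth function of compact support. Fourier inversion gives a complex measure $\mu$, with rapidly decreasing density and total integral zero, such that

$$D_f=\int(1-H_t)\,d\mu(t).\tag{16}$$

Hence $\gamma(D_f)\le C$.

Let $\Delta=(D_{f_1},\dots,D_{f_m})$. Its values lie in the image of $\mathcal N_{L^2}$, a compact convex set containing zero. Suppose that $F$ is analytic near this set. For $\|\lambda\|_1\le1$, the function $\zeta\mapsto\lambda(F(\zeta\Delta))$ is holomorphic and bounded on a fixed neighborhood of $[0,1]$.

For small $\zeta$, the Taylor series of $F(\zeta\Delta)$ converges in $\gamma$, so this function is $O(\|\lambda\|_*)$ there. By the two-constants theorem, $F(\Delta)$ is tame. ∎

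### C. Proof of Sufficiency in Theorem 3

Write $\Delta=D_f$, and let $\|\lambda\|_1\le1$.

*Step 1: The kernels $e^{-N\Delta}$, $N\ge0$, are tame with common constants.*

In (16), write $\mu=\mu_1-\mu_2+i\mu_3-i\mu_4$, using the positive and negative parts of its real and imaginary parts. Put $\Delta_l=\int(1-H_t)d\mu_l$ and $\Delta_0=1-H_0$.

Let $\chi=\int(u-1)^2d\nu_{\rho,\sigma}$. Taylor's formula at $u=1$ shows that $\Delta$ and $\Delta_0$ are comparable to $\chi$, and that $|1-H_t|\le C(1+t^2)\chi$. Thus $|\Delta_l|\le C\chi$. Consider

$$G(z)=\lambda\Big(\exp\Big(-N\sum_{l=0}^4z_l\Delta_l\Big)\Big).$$

For $z\in[0,\infty)^5$, the exponential has $\gamma$-norm at most one, by its series and $\gamma(H_t)\le1$. Hence $|G(z)|\le\|\lambda\|_*$ there.

On the segment from $(1,0,0,0,0)$ to $(0,1,-1,i,-i)$, the sum $\sum z_l\Delta_l$ is a convex combination of $\Delta_0$ and $\Delta$. Its real part is therefore nonnegative on a fixed complex neighborhood of the segment. This neighborhood contains a real cube in $[0,\infty)^5$, and $|G|\le1$ on it. The two-constants theorem gives

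$$|\lambda(e^{-N\Delta})|\le\|\lambda\|_*^\theta,\tag{17}$$

with $\theta$ independent of $N$.

*Step 2: Splitting $k$.*

Strict convexity of $f$ shows that the maximum $T'$ of $\int f\,d\nu$ on $\mathcal N_{L^2}$ is less than $T$. Choose $T'<T''<T$. After decreasing $\beta$, the function $k$ is bounded and holomorphic on $\{0<|z|\le T'',\ |\arg z|\le\beta\}$.

Cauchy's formula gives $k=k_1+k_2$, where $k_1$ is the integral over the two radial sides and $k_2$ is the integral over the arc. The function $k_2$ is holomorphic for $|z|<T''$, so $k_2(\Delta)$ is tame by Part B.

The function $k_1$ is holomorphic off the radial sides, including at infinity, and equals $k-k_2$ inside the truncated sector. It is therefore bounded on the whole sector $|\arg z|\le\beta/2$. Since $k$ is increasing, $k_1$ has bounded variation on $[0,\infty)$. Moving a constant to $k_2$, we may assume that $k_1(0)=0$.

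*Step 3: The kernel $k_1(\Delta)$ is tame.*

The function $h(x)=\lambda(k_1(e^x\Delta))$ is bounded and holomorphic in the strip $|\operatorname{Im}x|<\beta/2$. Let $\phi(x)=e^x\exp(-e^x)$, the density of the logarithm of a standard exponential variable. Fubini's theorem gives, for real $x$,

$$(h*\phi)(x)=\int_0^\infty\lambda\big(1-e^{-e^x\Delta/v}\big)\,dk_1(v).$$

By (17), $\|h*\phi\|_\infty\le C\|\lambda\|_*^\theta$.

For $R\ge1$, let $V_R$ be the de la Vallée Poussin kernel, whose Fourier transform is one on $[-R,R]$ and vanishes outside $[-2R,2R]$. Bernstein's approximation theorem for functions bounded in a strip [22] gives $\|h-h*V_R\|_\infty\le Ce^{-cR}$ for some $c>0$.

The Fourier transform of $\phi$ is $\Gamma(1-i\tau)$. Its reciprocal and the derivative of its reciprocal grow at most exponentially. Hence $V_R=\phi*W_R$ with $\|W_R\|_1\le Ce^{CR}$, and

$$|h(0)|\le Ce^{-cR}+Ce^{CR}\|\lambda\|_*^\theta.$$

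When $\|\lambda\|_*$ is small, take $R$ to be a small fixed multiple of $\log(1/\|\lambda\|_*)$. This gives (14) with a new exponent. For other $\lambda$, boundedness of $k_1$ suffices.

Thus $k(\Delta)$ is tame for every $L$, and it is strongly flat by Part A. ∎
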